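# Sharp multivariate strong invariance principles for Harris ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the regeneration tours of a Harris ergodic Markov chain may be if its multivariate partial sums are to satisfy a strong invariance principle with a prescribed rate $\kappa(n)$ between $\log n$ and $n^{1/2-\varepsilon}$. Suppose that the sums move by $O(\kappa(n))$ during the $n$th tour and that the asymptotic covariance is not zero. Then the rate is attainable if and only if the $n$th tour has length $O(\kappa(n)^2\log n)$. No one-step minorization is needed. With $r>2$ moments for the sums over a tour and $p>1$ moments for its length, we obtain the optimal rate $o(n^{1/r}+n^{1/(2p)}/\sqrt{\log n})$. With exponential moments for the sums over a tour, the rate $O(\log n)$ holds exactly when the cube root of the tour length has an exponential moment.

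## 1 Introduction

Standard errors and stopping rules in Markov chain Monte Carlo (MCMC) are commonly justified by comparing the simulation output with a Wiener process. The accuracy of this comparison decides which tuning parameters the theory allows. This paper finds the best accuracy that the regenerative structure of the chain can provide.

Let $S_n$ be the centered partial sums of an $\mathbb R^d$-valued process, and write $|\cdot|$ for the Euclidean norm. A strong invariance principle (SIP) with rate $\kappa$ and matrix $L$ holds if the process can be constructed together with a standard $d$-dimensional Wiener process $W$ so that

$$|S_n-LW(n)|=O(\kappa(n))\qquad\text{with probability 1}.\tag{1}$$

For independent and identically distributed (iid) real variables, Komlós, Major and Tusnády (1975, 1976) and Major (1976) obtained the optimal errors: $o(n^{1/r})$ under $r>2$ moments and $O(\log n)$ under an exponential moment. The vector versions are due to Einmahl (1989) and Zaitsev (2001, 2002).

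For a Markov chain, the natural assumptions concern its regeneration tours. Suppose the sums over a tour have $r>2$ moments and the tour length has $p>1$ moments. The classical rate is then

$$n^{\max\{1/r,\;1/(2p),\;1/4\}}\log n.\tag{2}$$

It goes back to Csáki and Csörgő (1995) and was brought into MCMC by Jones et al. (2006). The main theorem of Banerjee and Vats (2022) establishes (2) for multivariate functionals under a general $l$-step minorization.

Several results pass the barrier $n^{1/4}$. Merlevède and Rio (2015) obtain $O(\log n)$ for bounded real functions of geometrically ergodic chains with a one-step minorization. Bashtova and Shashkin (2022) extend this to vector processes with iid tours whose sums and lengths both have exponential moments. Under drift conditions, Pengel, Yang and Zhou (2024) obtain exponents below $1/4$ when $l=1$. For real functions of random iterates, Cuny, Dedecker and Merlevède (2018, 2023) obtain polynomial and polylogarithmic rates, building on Berkes, Liu and Wu (2014). Most recently, Li and Wu (2026) proved an optimal SIP for vector functions of iid sequences and transferred it to physical time. Applied to tours, their approach gives $o(n^{1/r}+n^{1/p})$ when $p>2$. It approximates the sum and the length of a tour as one vector, so it asks the same moments of both.

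In Section 2.2 we show that much less is needed of the length, and we find the exact requirement. Under the assumptions of Banerjee and Vats, (2) improves to

$$o\Big(n^{1/r}+\frac{n^{1/(2p)}}{\sqrt{\log n}}\Big),$$

and neither term can be reduced. The same theorem gives the rate $O(\log n)$ for a class of chains that are not geometrically ergodic. To our knowledge, both conclusions are new even for $d=l=1$. Section 3 records consequences for output analysis. The main proofs are in the appendices.

## 2 Definitions and main result

### 2.1 Markov chains and wide-sense regeneration

Let $\{X_t\}_{t\ge1}$ be a Harris ergodic Markov chain on a standard Borel space, with kernel $P$ and invariant law $\pi$. There are an integer $l\ge1$, a probability measure $Q$ and a function $h$ with values in $[0,1]$ and $\mathbf E_\pi h>0$ such that

$$P^l(x,\cdot)\ge h(x)Q(\cdot).$$

We use the usual splitting (Meyn and Tweedie, 2009, Section 17.3). At each time $t=1,l+1,2l+1,\dots$, a trial succeeds with probability $h(X_t)$. The state $X_{t+l}$ is drawn from $Q$ after a success and from the residual kernel after a failure. The intermediate states are then drawn conditionally on $X_t$ and $X_{t+l}$. A success at time $t$ ends the current tour at time $t+l-1$.

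Suppose $X_1\sim Q$. Let $0=T_0<T_1<\cdots$ be the ends of the tours, and put $\tau_k=T_k-T_{k-1}$ and $\mu=\mathbf E\tau_1$. Let $\omega_k$ consist of the $k$th tour up to its successful trial, together with a uniform variable used to draw its last $l-1$ states. Then:

**(R)** The $\omega_k$ are iid, $\tau_k$ is a function of $\omega_k$, and the $k$th tour is a function of $(\omega_k,\omega_{k+1})$.

Any other schedule of trials with this property can be used instead. For a general initial law, the tours are preceded by an almost surely finite segment whose length $T_0$ is independent of $\{\omega_k\}$. Moments of tours always refer to $X_1\sim Q$.

For a $\pi$-integrable function $f$ with values in $\mathbb R^d$, define

$$S_n=\sum_{t=1}^n\big(f(X_t)-\mathbf E_\pi f\big),\qquad Z_k=S_{T_k}-S_{T_{k-1}},\qquad M_k=\max_{T_{k-1}<t\le T_k}|S_t-S_{T_{k-1}}|.$$

The sequence $(Z_k,M_k,\tau_k)$ is stationary and one-dependent, and $\mathbf EZ_1=0$. When $\mathbf E|Z_1|^2<\infty$, the asymptotic covariance is

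$$\Sigma=\mu^{-1}\,\mathbf E\big[Z_1Z_1^\top+Z_1Z_2^\top+Z_2Z_1^\top\big].$$

### 2.2 Main result

Call a positive function $\kappa$ *admissible* if, for some $\gamma\in(0,1/2)$ and some integer $x_0\ge3$, the ratio $\kappa(x)/\log x$ is nondecreasing and $\kappa(x)/x^\gamma$ is nonincreasing on $[x_0,\infty)$. Consider the conditions

$$\sum_n\Pr\big(M_1>C\kappa(n)\big)<\infty\quad\text{for some }C,\tag{M}$$

$$\sum_n\Pr\big(\tau_1>C\kappa(n)^2\log n\big)<\infty\quad\text{for some }C.\tag{T}$$

By the Borel–Cantelli lemmas, they say that $M_n=O(\kappa(n))$ and $\tau_n=O(\kappa(n)^2\log n)$ almost surely. They imply that $M_1$ has more than two moments and $\tau_1$ more than one.

**Theorem 1.** *Let $\{X_t\}$ be Harris ergodic with any initial law, and let $\kappa$ be admissible. If (M) and (T) hold, then the SIP (1) holds with rate $\kappa$ and $L=\Sigma^{1/2}$. The matrix $\Sigma$ may be singular.*

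*Proof.* See Appendix B. ∎

The next result shows that (T) is the exact requirement for each chain satisfying (M).

**Theorem 2.** *Suppose that (1) holds for an admissible $\kappa$ and some matrix $L$.*

*(a) If $L\ne0$ and (M) holds, then (T) holds.*

*(b) If $\sum_n\Pr(\tau_1>C\kappa(n)^2/\log n)<\infty$ for some $C$, then (M) holds. This applies in particular when $\tau_1$ has an exponential moment.*

*Proof.* See Appendix C. ∎

In terms of moments, the two theorems give the following.

**Theorem 3.** *Let $\{X_t\}$ be Harris ergodic and take $L=\Sigma^{1/2}$.*

*(a) If $\mathbf EM_1^r<\infty$ and $\mathbf E\tau_1^p<\infty$ with $r>2$ and $p>1$, there is a construction in which*

$$|S_n-\Sigma^{1/2}W(n)|=o\Big(n^{1/r}+\frac{n^{1/(2p)}}{\sqrt{\log n}}\Big)\qquad\text{with probability 1}.$$

*(b) Let $\mathbf EM_1^r<\infty$ with $r>2$, and let $\Sigma\ne0$. The error $o(n^{1/r})$ is attainable if and only if*

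$$\mathbf E\big[(\tau_1/\log(1+\tau_1))^{r/2}\big]<\infty.$$

*(c) Let $\mathbf E\exp(cM_1^\alpha)<\infty$ for some $c>0$ and $\alpha\in(0,1]$, and let $\Sigma\neq0$. The error $O((\log n)^{1/\alpha})$ is attainable if and only if*

$$\mathbf E\exp\big(c'\tau_1^{\alpha/(2+\alpha)}\big)<\infty\quad\text{for some }c'>0.$$

*Proof.* See Appendix C. ∎

**Remark 1.** Banerjee and Vats (2022, Theorem 1) assume $\mathbf E\tau_1^p<\infty$ and $\mathbf E_\pi(\sum_{t\le\tau_1}|f(X_t)-\mathbf E_\pi f|)^r<\infty$, with $r=2+\delta$. Since $\pi\ge(\mathbf E_\pi h)Q$, this implies $\mathbf EM_1^r<\infty$. (They end a tour at its successful trial. The remaining $l-1$ terms have $r$ moments, because $\mathbf E\sum_{t\le\tau_1}|f(X_t)|^r=\mu\mathbf E_\pi|f|^r$.) Thus Theorem 3(a) improves (2) for every pair $(r,p)$. For $r=12$ and $p=6$, the bound (2) is $n^{1/4}\log n$, the approach of Li and Wu gives $o(n^{1/6})$, and Theorem 3 gives $o(n^{1/12})$.

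**Remark 2.** The term $n^{1/r}$ is needed already for iid sequences. For the other term, let $\tau$ be any integrable positive integer variable with $\Pr(\tau=1)>0$. Let the chain move from $(j,s)$ to $(j-1,0)$ if $j\ge2$, and from $(1,s)$ to a fresh copy of $(\tau,\pm1)$ with an independent fair sign. For $f(j,s)=s$ we have $M_1=1$ and $\Sigma=1/\mathbf E\tau$, so an admissible rate is attainable exactly when (T) holds. If $\kappa(n)^2\log n=o(n^{1/p})$, then (T) fails for some $\tau$ with $p$ moments. If instead $\Pr(\tau>t)=\exp(-t^{1/3})$ for integers $t\ge0$, the chain is not geometrically ergodic, yet the rate is $\log n$.

**Remark 3.** Some side condition in Theorem 2 is unavoidable. Attaching to an iid sequence an independent, slowly mixing coordinate that $f$ ignores can destroy both (M) and (T) without affecting the SIP.

**Remark 4.** Up to time $n$, the longest stretch on which a Wiener process stays in a band of width $\kappa(n)$ has length of order $\kappa(n)^2\log n$ (Csörgő and Révész, 1979). This explains the necessity of (T). For sufficiency, long tours must be matched with these exceptional stretches. We replace each long tour by a run of shorter tours conditioned to stay in a narrow tube. Under (T), such a run is far more likely to arise by chance than by replacement. The modified path then has a log-concave law, which we transport to the Gaussian law.

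## 3 Application to MCMC variance estimation

### 3.1 Batch means estimator

Divide the output into $a_n=\lfloor n/b_n\rfloor$ batches of size $b_n$. Let $\bar f_1,\dots,\bar f_{a_n}$ be the batch means and $\bar f$ their average. The batch means estimator is

$$\hat\Sigma=\frac{b_n}{a_n-1}\sum_{k=1}^{a_n}(\bar f_k-\bar f)(\bar f_k-\bar f)^\top.$$

A SIP controls its error by a standard argument (Damerdji, 1994; Vats, Flegal and Jones, 2019). For a unit vector $u$, the quantity $(u^\top\hat\Sigma u)^{1/2}$ is a seminorm of the path $S$, bounded by a constant times $b_n^{-1/2}\max_{t\le n}|S_t|$. For the path $\Sigma^{1/2}W$, its square is distributed as $u^\top\Sigma u\,\chi^2_{a_n-1}/(a_n-1)$. Hence, under (M) and (T),

$$|\hat\Sigma-\Sigma|=O\Big(\frac{\kappa(n)}{\sqrt{b_n}}+\sqrt{\frac{b_n\log n}{n}}\Big)\qquad\text{with probability 1},$$

whenever the right side tends to zero. Under the assumptions of Theorem 3(a), the choice $b_n=\lfloor n^\nu\rfloor$ is therefore strongly consistent for $\max\{2/r,1/p\}\le\nu<1$. The rate (2) would also require $\nu>1/2$.

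### 3.2 Functionals supported on a small set

Suppose $l=1$ and $h\ge\varepsilon>0$ on a set $B$ with $\pi(B)>0$. For a random walk Metropolis chain with positive continuous target and proposal densities, $B$ can be any ball. The ratio estimator of $\mathbf E_\pi[\phi\mid B]$ is governed by the sums of

$$f=(\phi-\mathbf E_\pi[\phi\mid B])\mathbf 1_B.$$

Each visit to $B$ ends the tour with probability at least $\varepsilon$. If $\phi$ is bounded on $B$, then $M_1$ has an exponential moment, however heavy the tails of $\pi$ are. When $\Sigma\ne0$, the attainable admissible rates are exactly those satisfying (T).

## Appendix A. Some preliminary results

Positive constants $c,C$ may change from line to line and never depend on $n$. Successive couplings are joined along their common marginal.

Fix an admissible $\kappa$ and put $n_j=\min\{n\ge x_0:\kappa(n)\ge2^j\}$. Admissibility gives, for large $j$,

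$$\kappa(n_j)\sim2^j,\qquad n_{j+1}\ge2n_j,\qquad\log n_{j+1}\le3\log n_j.\tag{3}$$

Events indexed by large $n$ hold *with high probability* (w.h.p.) if their failure probabilities are summable along $\{n_j\}$. This covers failure probabilities $O(n^{-c})$ and $O(1/\kappa(n))$, and also $O(n\Pr(\mathsf N>n))$ for an integrable variable $\mathsf N$.

**Lemma 1 (Zaitsev).** *Let $\{\xi_i\}_{i\le m}$ and $\{\xi_i'\}_{i\le m}$ be two sequences of independent vectors in $\mathbb R^D$. Suppose that $\xi_i$ and $\xi_i'$ have the same mean and the same covariance, which is at least $K^{-1}I$, and that $\mathbf Ee^{|\xi_i|/K}\le2$ and $\mathbf Ee^{|\xi'_i|/K}\le2$. For $n\ge\max\{m,2\}$, the sequences can be coupled so that*

$$\Pr\Big(\max_{k\le m}\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|>C(D,K)\log n\Big)\le\frac1n.$$

*Proof.* The logarithmic Laplace transforms are analytic and bounded on a complex ball depending only on $K$. By Cauchy's estimates, the centered laws lie in Zaitsev's class $\mathcal A_D(\tau)$ with $\tau=\tau(D,K)$. Their covariances are bounded above and below. The theorem of Zaitsev (2001), restated in Zaitsev (2002, Theorem 3), couples such a sequence with independent Gaussian vectors of the same means and covariances, so that the maximal distance $\Delta$ between the partial sums satisfies $\mathbf Ee^{c\Delta}\le(m+1)^C$. Apply it to both sequences and join the two couplings. ∎

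We also use Lemma 1 conditionally. The coupling can be chosen measurably by taking an optimal plan for the cost $e^{c\Delta}$ (Villani, 2009, Corollary 5.22).

**Lemma 2.** *Let $b(n)$ be $\kappa(n)$ or $\kappa(n)^2\log n$. Let $\xi_i\ge0$ be stationary and one-dependent, with $\sum_n\Pr(\xi_1>C_0b(n))<\infty$. For every $K$ there is $C$ such that, w.h.p., each sum of at most $K\log n$ consecutive terms with indices $i\le Kn$ is at most $Cb(n)$.*

*Proof.* The variables $\mathsf N_i=\min\{m\ge x_0:\xi_i\le C_0b(m)\}$ are integrable. So w.h.p. $\mathsf N_i\le n$ for all $i\le Kn$. Since $b(x)/\log x$ is nondecreasing, this gives $\xi_i\le C_0b(n)\log\mathsf N_i/\log n$. For a window $I$, separating odd and even indices and using the Cauchy–Schwarz inequality gives $\mathbf E\prod_{i\in I}\mathsf N_i^{1/2}\le(\mathbf E\mathsf N_1)^{|I|/2}\le n^C$. By Markov's inequality and a union bound, w.h.p. $\sum_{i\in I}\log\mathsf N_i\le C\log n$ for all windows. ∎

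A *walk* is a sequence $(R_i,T_i)_{i\ge0}$ in $\mathbb R^d\times[0,\infty)$ that starts at the origin and has nondecreasing $T_i$. Given a path $W$, put

$$\Delta_i=\sup_{T_{i-1}\le t\le T_i}|R_{i-1}-W(t)|.$$

We say that $W$ *tracks $n$ steps within $a$* if $\max_{i\le n}\Delta_i\le a$.

**Lemma 3.** *Let $W$ be a Wiener process with bounded covariance matrix, and let $1\le b\le n$. The following holds outside an event of probability $1/n$. If $W$ tracks $n$ steps of $(R_i,T_i)$ within $a$, if $T_n\le n^2$, and if a second walk satisfies $|R_i'-R_i|\le a$ and $|T_i'-T_i|\le b$ for $i\le n$, then $W$ tracks $n$ steps of the second walk within $2a+C\sqrt{b\log n}$.*

*Proof.* Every point of $[T'_{i-1},T'_i]$ is within $b$ of $[T_{i-1},T_i]$. By the reflection principle and a union bound, with probability at least $1-1/n$ all increments of $W$ of duration at most $b$ in $[0,2n^2]$ are at most $C\sqrt{b\log n}$. ∎

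In our applications, $T_n\le n^2$ holds w.h.p. by Markov's inequality.

## Appendix B. Proof of Theorem 1

We treat in turn a Gibbs measure, a Gaussian walk with rare long steps, a general iid walk, and the chain.

### B.1 Weak perturbations of a Gaussian sequence

For a smooth function of finitely many real variables, let

$$\|F\|_*=\sum_{|\alpha|\le3}\frac{\sup|\partial^\alpha F|}{\alpha!}.$$

This norm is submultiplicative, and it is unchanged by adding unused variables. Given $\beta\in\mathbb R^d$ and smooth functions $\Phi_k$ on $(\mathbb R^d)^k$, $k\ge2$, let $\lambda_m$ be the law on $(\mathbb R^d)^m$ with density proportional to

$$\exp\Big(-\frac12\sum_{u=1}^m|y_u-\beta|^2+U(y)\Big),\qquad U(y)=\sum_{\substack{0\le a<b\le m\\b-a\ge2}}\Phi_{b-a}(y_{a+1},\dots,y_b).\tag{4}$$

**Proposition 1.** *There are $\varepsilon_0\in(0,1/2]$ and $C$, depending only on $d$, with the following property. Suppose $\|\Phi_k\|_*\le\varepsilon_0k^{-7}$ for all $k$. Then there are a vector $e$ and a matrix $\Sigma_*$, with $\frac23I\le\Sigma_*\le2I$, such that for all $m$ and $n\ge\max\{m,2\}$ one can couple $Y\sim\lambda_m$ with a Wiener process $W$ of covariance $\Sigma_*$ so that*

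$$\Pr\Big(\max_{t\le m}|Y_1+\dots+Y_t-te-W(t)|>C\log n\Big)\le\frac1n.$$

Stein kernels were used for strong approximation by Chatterjee (2012), and for transport along a Gaussian interpolation by Ledoux, Nourdin and Peccati (2015). Our kernel comes from the covariance formula of Helffer and Sjöstrand (1994). Step 3 below plays the role of the multiscale construction in Merlevède and Rio (2015, Lemma 2.4).

*Proof.* Matrices indexed by $u,v\le m$ have $d\times d$ blocks. Let $|y|_q$ be the $\ell^q$ norm of $(|y_u|)_u$, and put $R_t=Y_1+\dots+Y_t$.

*Step 1: a Stein kernel.* At most $k$ intervals of length $k$ contain a given site. With $b_j=C\varepsilon_0(1+|j|)^{-5}$, it follows that $|\nabla^2_{uv}U|\le b_{u-v}$. Likewise, block $u$ of $(\nabla^2U(y)-\nabla^2U(y'))w$ has norm at most $|w|_\infty\sum_vb_{u-v}|y_v-y_v'|$. Hence

$$|(\nabla^2U(y)-\nabla^2U(y'))w|_2\le C|y-y'|_2|w|_\infty.\tag{5}$$

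Fix $\varepsilon_0$ so that $\sum_j(1+|j|)^3b_j\le1/2$. Then $\frac12I\le I-\nabla^2U\le\frac32I$. The Cramér–Rao and Poincaré inequalities give $\frac23I\le\operatorname{Cov}Y\le2I$. By the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014, Chapter 5), every 1-Lipschitz function $F$ satisfies

$$\mathbf E\exp\big(c(F(Y)-\mathbf EF(Y))^2\big)\le2.\tag{6}$$

The diffusion $d\Xi_s=(\beta-\Xi_s+\nabla U(\Xi_s))\,ds+\sqrt2\,dB_s$ is reversible for $\lambda_m$. Start it at $y$, and let $\mathsf J_{r,s}(y)$ be the derivative of its flow from time $r$ to time $s$. It solves $\partial_s\mathsf J=(-I+\nabla^2U(\Xi_s))\mathsf J$. Expanding this equation in its iterated series shows that block $(u,v)$ of $\mathsf J_{r,s}$ is at most $Ce^{-(s-r)/2}(1+|u-v|)^{-3}$. It also shows that $\mathsf J_{r,s}$ and its transpose have norm at most $e^{-(s-r)/2}$ on $\ell^1$, $\ell^2$ and $\ell^\infty$.

Put $\mathsf K(y)=\int_0^\infty\mathbf E\,\mathsf J_{0,s}(y)\,ds$. The semigroup $P_s$ of the diffusion satisfies $\operatorname{Cov}(F,G)=\int_0^\infty\mathbf E[\nabla F\cdot\nabla P_sG]\,ds$. Taking $G$ linear gives, for smooth $F$ with bounded gradient,

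$$\mathbf E[(Y-\mathbf EY)F(Y)]=\mathbf E[\mathsf K(Y)\nabla F(Y)],\qquad|\mathsf K_{uv}|\le C(1+|u-v|)^{-3}.\tag{7}$$

In particular, $\mathbf E\mathsf K(Y)=\operatorname{Cov}Y$.

Solutions $\Xi,\Xi'$ driven by the same noise from $y,y'$ satisfy $|\Xi_r-\Xi_r'|_2\le e^{-r/2}|y-y'|_2$. Moreover,

$$\mathsf J_{0,s}(y)-\mathsf J_{0,s}(y')=\int_0^s\mathsf J_{r,s}(y)\big(\nabla^2U(\Xi_r)-\nabla^2U(\Xi_r')\big)\mathsf J_{0,r}(y')\,dr.$$

Applying (5) to this identity and to its transpose, we find that

$$y\mapsto\mathsf K(y)w\ \text{ and }\ y\mapsto\mathsf K(y)^\top w\ \text{ are }C|w|_\infty\text{-Lipschitz on }\ell^2.\tag{8}$$

*Step 2: means and covariances.* Fix $0\le s\le t\le m$. Delete from $U$ the terms with $a<s<b$ or $a<t<b$. This turns $\lambda_m$ into $\lambda_s\otimes\lambda_{t-s}\otimes\lambda_{m-t}$, and changes $\nabla U$ by at most $C$ in $\ell^1$. Run the two corresponding diffusions from the same point with the same noise. Since $\nabla U$ is $\frac12$-Lipschitz on $\ell^1$, they stay within $2C$ of each other. Letting time tend to infinity gives a coupling of the two laws with $|Y-Y'|_1\le2C$.

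Let $e_m$ and $V_m$ be the mean and covariance of $R_m$ under $\lambda_m$. The coupling gives

$$|e_{s+t}-e_s-e_t|\le C,\qquad|V_{s+t}-V_s-V_t|\le C\sqrt{s+t}.$$

Thus $2^{-j}e_{2^jm}$ and $2^{-j}V_{2^jm}$ converge as $j\to\infty$. The limits are additive in $m$, so they have the form $me$ and $m\Sigma_*$. They differ from $e_m$ and $V_m$ by at most $C$ and $C\sqrt m$, respectively. Using the coupling again, we have under every $\lambda_m$

$$|\mathbf ER_t-te|\le C,\qquad|\operatorname{Cov}(R_t-R_s)-(t-s)\Sigma_*|\le C\sqrt{t-s}.\tag{9}$$

*Step 3: splitting the kernel.* Define the following functions of $Y$:

$$\mathsf M=\tfrac12(\mathsf K+\mathsf K^\top)-\operatorname{diag}(\Sigma_*,\dots,\Sigma_*),\qquad\mathsf A(s,t)=\sum_{u\le s,\,v\le t}\mathsf M_{uv},\qquad A(s)=\mathsf A(s,m).$$

Let $a_u=A(u)-A(u-1)$. By (8), the sequence $a=(a_u)$ is a $C$-Lipschitz function of $Y$ with values in $\ell^2$. So $A(t)-A(s)$ is $C\sqrt{|t-s|}$-Lipschitz. Its mean is at most $C\sqrt{|t-s|}$ by (7) and (9). Using (6) for the first bound below and (7) for the second, we get for $s\le t$

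$$\mathbf E|A(t)-A(s)|^2\le C(t-s),\qquad|\mathsf A(s,t)-A(s)|\le\frac C{1+t-s}.\tag{10}$$

For $s\ge1$ and $t\ge0$, let $\bar A(s,t)$ be the average of $A(u)$ over the integers between $s$ and $t$, inclusive. Set

$$D(s,t)=\frac{s\wedge t}{2(s\vee t)}\bar A(s,t),\qquad\mathsf B(s,t)=\begin{cases}D(s,t)^\top,&t<s,\\ \frac12\mathsf A(s,s),&t=s,\\ \mathsf A(s,t)-D(s,t),&t>s.\end{cases}$$

Then $\mathsf B(s,0)=0$ and $\mathsf B(s,t)+\mathsf B(t,s)^\top=\mathsf A(s,t)$. We claim that

$$\sigma_s^2:=\sum_{t=1}^m|\mathsf B(s,t)-\mathsf B(s,t-1)|^2\quad\text{satisfies}\quad\mathbf Ee^{c\sigma_s^2}\le n^C.\tag{11}$$

Since $\mathsf A(s,s)$ is symmetric, (10) shows that $\mathsf B(s,s)$ is within $C$ of both $D(s,s)^\top$ and $A(s)-D(s,s)$. The second bound in (10) is square summable in $t$. Hence

$$\sigma_s\le C+F_s,\qquad F_s^2=\sum_{t=1}^m|D(s,t)-D(s,t-1)|^2.$$

Each increment of $D(s,\cdot)$ has two parts, both linear in $a$.

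The part due to the change of weight is at most $s(s\vee t)^{-2}|\bar A(s,t)|$. We have $|\bar A(s,t)|^2\le(s\vee t)|a|_2^2$ and $\mathbf E|\bar A(s,t)|^2\le C(s\vee t)$, while $\sum_ts^2(s\vee t)^{-3}\le2$. So the sum of squares of these parts is at most $C|a|_2^2$, and its mean is at most $C$.

The other part is at most $|\bar A(s,t)-\bar A(s,t-1)|$. The two averaging intervals differ by one endpoint $t^*$. Up to sign, the difference equals $A(t^*)$ minus the average over the shorter interval, divided by $1+|t^*-s|$. Its second moment is at most $C/(1+|t^*-s|)$ by (10). It is also bounded by the average of the $|a_u|$ between $s$ and $t^*$. By Hardy's inequality, the sum of squares of these parts is at most $C|a|_2^2$.

Thus $F_s$ is a seminorm of $a$ bounded by $C|a|_2$, so it is a $C$-Lipschitz function of $Y$. Also $\mathbf EF_s^2\le C\log n$. Now (6) gives (11).

*Step 4: transport.* Let $\eta_t$ be iid $N(0,\Sigma_*)$, independent of $Y$, with partial sums $G_t$. For $0\le\theta\le\pi/2$, put

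$$R^\theta=\cos\theta\,(R-\mathbf ER)+\sin\theta\,G,\qquad\mathsf V_s=\sum_{t=1}^m\big(\mathsf B(s,t)-\mathsf B(s,t-1)\big)\Sigma_*^{-1}\eta_t.$$

Then $\mathbf E[\mathsf V_sG_t^\top\mid Y]=\mathsf B(s,t)$. For a smooth compactly supported $F$, identity (7) and Gaussian integration by parts give

$$\begin{aligned}\frac d{d\theta}\mathbf EF(R^\theta)&=-\sin\theta\cos\theta\;\mathbf E\langle\mathsf A,\nabla^2F(R^\theta)\rangle\\&=-2\sin\theta\cos\theta\;\mathbf E\langle\mathsf B,\nabla^2F(R^\theta)\rangle=-2\cos\theta\;\mathbf E[\mathsf V\cdot\nabla F(R^\theta)].\end{aligned}$$

So the laws of $R^\theta$ solve the continuity equation with the square integrable velocity field $-2\cos\theta\,\mathbf E[\mathsf V\mid R^\theta=x]$.

The superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) states that a weakly continuous solution with such a field is the family of marginals of a random integral curve $x^\theta$ of the field. Apply Jensen's inequality, first to the probability measure $\cos\theta\,d\theta$ and then to the conditional expectation. For small $c$ this gives

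$$\mathbf E\exp\big(c|x^{\pi/2}-x^0|_\infty\big)\le\mathbf E\exp\big(2c|\mathsf V|_\infty\big)\le C\sum_{s=1}^m\mathbf Ee^{Cc^2\sigma_s^2}\le n^C.$$

Here we used that $\mathsf V_s$ is Gaussian given $Y$, and then (11). The pair $(x^0,x^{\pi/2})$ couples $R-\mathbf ER$ with $G$. Extend $G$ to a Wiener process, and apply (9) and Markov's inequality. ∎

### B.2 A Gaussian walk with rare long steps

Consider a walk with iid steps $(Z,k)$ of the following form. The duration $k$ is a positive integer. There is a random vector $z$, equal to $0$ when $k=1$, such that given $(k,z)$,

$$Z\sim N(\beta,I)\ \text{ if }k=1,\qquad Z\sim N(z,\Gamma)\ \text{ if }k\ge2.\tag{12}$$

Here $\beta$ and $\Gamma$ are deterministic, $\frac14I\le\Gamma\le\frac34I$, and $\mathbf EZ=0$.

**Proposition 2.** *There are $K_0\ge1$, $\delta_0>0$ and $C$, depending only on $d$, with the following property. Suppose*

$$\mathbf E\big[\exp\{K_0(k^{1/3}+|z|^2/k)\};\,k\ge2\big]\le\delta_0.\tag{13}$$

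*Then for $n\ge2$ the walk can be coupled with a Wiener process of covariance $\mathbf E[ZZ^\top]/\mathbf Ek$ so that, with probability at least $1-C/n$,*

$$\Delta_i\le C\big(\log n+k_i^{1/3}+|z_i|\big)\qquad\text{for all }i\le n.$$

*Proof.* By (13), $\mathbf E[k+|z|^2;k\ge2]\le C\delta_0$. For small $\delta_0$ we therefore have $\Pr(k=1)\ge1/2$, $\mathbf Ek\le2$ and $|\beta|\le C\delta_0\le1$. We call the $T_i$ renewal times, and write $\varphi_\Gamma$ for the $N(0,\Gamma)$ density.

*Step 1: filling the long steps.* We replace a step of duration $k$ by $k$ increments $y_1,\dots,y_k$ with sum $Z$, by induction on $k$. Let $q_k$ be the resulting density, of total mass equal to the probability of duration $k$. Thus $q_1(y)=\Pr(k=1)\varphi_I(y-\beta)$. Let $\mathsf P_m$ be the density of the first $m$ increments of the filled walk on the event that $m$ is a renewal time:

$$\mathsf P_0=1,\qquad\mathsf P_m=\sum_{k=1}^m\mathsf P_{m-k}\otimes q_k>0.\tag{14}$$

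Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. Write $r_t=y_1+\dots+y_t$ and

$$w=C_1(k^{1/3}+|z|),\qquad\chi_{k,z}(y)=\chi(r_{k-1}-z)\prod_{t<k}\chi(r_t/w),$$

where $C_1\ge2$ is chosen in Step 2. Given $(k,z)$ with $k\ge2$, let the increments have density

$$\frac1{c_{k,z}}\,\mathsf P_{k-1}(y_1,\dots,y_{k-1})\,\chi_{k,z}(y)\,\varphi_\Gamma(r_k-z),\qquad c_{k,z}=\int\mathsf P_{k-1}\chi_{k,z}>0.\tag{15}$$

Under (15), $r_k\sim N(z,\Gamma)$, and $|r_t|\le2w$ for $t<k$. So the filled path $\tilde R$ can be constructed with

$$\tilde R_{T_i}=R_i,\qquad|\tilde R_t-R_{i-1}|\le2w_i\quad\text{for }T_{i-1}\le t<T_i.\tag{16}$$

*Step 2: the cost of the tube.* We show that, with $C_2$ depending only on $d$,

$$c_{k,z}\ge\exp\{-C_2(k^{1/3}+|z|^2/k)\}.\tag{17}$$

Let $N_t$ count the steps of duration $1$ that the original walk has completed by time $t$. Write $\tilde R_t=J_t+G_{N_t}$, where $G$ sums the variables $Z-\beta$ of these steps. Then $G$ is a standard Gaussian walk, independent of $J$, $N$ and the renewal times.

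For an integer $\ell\ge1$, consider three events.

- The time $\ell$ is a renewal time. By a union bound over the preceding renewal, this fails with probability at most $\mathbf E[k-1]$.
- We have $N_\ell\ge\ell/2$. By Markov's inequality, this fails with probability at most $2\mathbf E[k;k\ge2]$.
- We have $\max_{t\le\ell}|J_t|\le\sqrt\ell$. The increments of $J$ between renewals are iid and centered. Kolmogorov's inequality, (16) and a union bound over $\ell$ steps bound the failure probability by $4|\beta|^2+\mathbf E[4|Z|^2+16w^2;k\ge2]$.

All three hold with probability at least $1/2$ once $C_1^2\delta_0$ is small. Condition on $J$, $N$ and the renewal times, on this event. Let $x\in\mathbb R^d$ and $1\le\varrho\le\sqrt\ell$. The Gaussian density shows that $|J_\ell+G_{N_\ell}-x|\le\varrho$ has probability at least $c(\varrho/\sqrt\ell)^de^{-C|x|^2/\ell}$. The bridge of $G$ on $[0,N_\ell]$ is independent of its endpoint, and is bounded by $C\sqrt\ell$ with probability at least $1/2$. Therefore

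$$\Pr\Big(\ell\text{ is a renewal time},\ \max_{t\le\ell}|\tilde R_t|\le|x|+C\sqrt\ell,\ |\tilde R_\ell-x|\le\varrho\Big)\ge c\Big(\frac\varrho{\sqrt\ell}\Big)^de^{-C|x|^2/\ell}.\tag{18}$$

The constants here do not depend on $C_1$ or $K_0$.

Split $[0,k-1]$ into $j=\lceil(k-1)^{1/3}\rceil$ pieces of nearly equal integer lengths $\ell\asymp k^{2/3}$. Apply (18) to them successively, aiming at the point $iz/j$ in the $i$th piece. Use $\varrho=\sqrt\ell$, except in the last piece, where $\varrho=1$. Each required displacement has $|x|\le|z|/j+Ck^{1/3}$. The resulting path stays within $2|z|+Ck^{1/3}$ of the origin, and we choose $C_1$ to make this at most $w$. Then $\chi_{k,z}=1$ on the path. Multiplying the $j$ lower bounds gives (17). We set $K_0=C_2+1$.

*Step 3: the filled path has the form (4).* Averaging (15) over $z$, we can write

$$q_k=(\mathsf P_{k-1}\otimes q_1)\,\theta_k,\qquad\theta_k(y)=\int\frac{\chi_{k,z}(y)\,\varphi_\Gamma(r_k-z)}{c_{k,z}\,q_1(y_k)}\,\Pr(k,dz),$$

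where $\Pr(k,dz)$ is the joint law of the duration and $z$.

Because $\frac14I\le\Gamma\le\frac34I$, the function $(x,y)\mapsto\chi(x)\varphi_\Gamma(x+y)/q_1(y)$ and its derivatives up to order three are bounded by $C$. So each of the at most $Ck^3$ partial derivatives of order up to three of the integrand is at most $Ck^3/c_{k,z}$. Put $\vartheta_k=\|\theta_k\|_*$. By (13) and (17), for small $\delta_0$,

$$\sum_{k\ge2}k^8\vartheta_k\le C\delta_0\le\varepsilon_0/8.\tag{19}$$

Write $\mathsf P_{a,b}=\mathsf P_{b-a}(y_{a+1},\dots,y_b)$, and similarly $\theta_{a,b}$. Define

$$\psi_{a,b}=\log\frac{\mathsf P_{a,b}}{\mathsf P_{a,b-1}\,q_1(y_b)}\quad(b>a),\qquad\Phi_{a,b}=\psi_{a,b}-\psi_{a+1,b}\quad(b-a\ge2).$$

We have $\psi_{b-1,b}=0$, and $\Phi_{a,b}$ has the form $\Phi_{b-a}(y_{a+1},\dots,y_b)$. Telescoping shows that $\mathsf P_m$ is proportional to (4). Dividing (14) by its term $k=1$ gives

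$$\psi_{a,b}=\log(1+F_a),\qquad F_a=\sum_{s=a}^{b-2}\theta_{s,b}\,e^{-H_{a,s}},$$

where

$$H_{a,s}=\log\frac{\mathsf P_{a,b-1}}{\mathsf P_{a,s}\mathsf P_{s,b-1}}=\sum_{a\le a'<s<t<b}\Phi_{a',t}.$$

We prove $\|\Phi_m\|_*\le\varepsilon_0m^{-7}$ by induction on $m=b-a$. Only intervals shorter than $m$ occur in $H$, so $\|H\|_*\le\varepsilon_0\sum_{j\ge2}j^{-6}\le1/2$. By (19), $F_a$ and $F_{a+1}$ also have norm at most $1/2$. On the ball of radius $1/2$, the maps $H\mapsto e^{-H}$ and $F\mapsto\log(1+F)$ are 2-Lipschitz for $\|\cdot\|_*$.

For $s=b-k>a$ we have $H_{a,s}-H_{a+1,s}=\sum_{s<t<b}\Phi_{a,t}$. This sum has fewer than $k$ terms, each on an interval of length at least $m-k+1\ge m/k$. Therefore

$$\|\Phi_m\|_*\le2\|F_a-F_{a+1}\|_*\le2\vartheta_m+4\varepsilon_0m^{-7}\sum_{k\ge2}k^8\vartheta_k\le\varepsilon_0m^{-7}.$$

This also covers $m=2$, where $F_a=\theta_{a,b}$ and $F_{a+1}=0$.

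*Step 4: the coupling.* Given that the last renewal time in $[0,n^2]$ is $m$, the first $m$ increments of $\tilde R$ have law $\lambda_m$. Apply Proposition 1 for each $m$, with $n^2$ in place of $n$. The law of $W$ does not depend on $m$, so $W$ is unconditionally a Wiener process. Since $\Pr(T_n>n^2)\le2/n$, with probability at least $1-C/n$ we have

$$\max_{t\le T_n}|\tilde R_t-te-W(t)|\le C\log n.$$

Take $t=T_n$ and let $n\to\infty$. The law of large numbers gives $e=0$. Since $W(T_n)-W(n\mathbf Ek)=o_P(\sqrt n)$, the central limit theorem gives $\Sigma_*\mathbf Ek=\mathbf E[ZZ^\top]$. The conclusion follows from (16) and the bound $C\log n$ on the increments of $W$ of duration at most one in $[0,n^2]$. ∎

### B.3 Walks with independent steps

**Proposition 3.** *Let a walk have iid steps $(Z,\tau)\in\mathbb R^d\times(0,\infty)$, with $\mathbf EZ=0$ and $\mathbf E[ZZ^\top]=\mu I$, where $\mu=\mathbf E\tau$. Suppose that $|Z|$ satisfies (M) and $\tau$ satisfies (T). For each large $n$ there is a coupling in which, w.h.p., a standard Wiener process tracks $n$ steps within $C\kappa(n)$.*

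*Proof. Step 1: truncation and scaling.* For a suitable $C_0$, the variable

$$\mathsf N=\min\{m\ge x_0:|Z|\le C_0\kappa(m),\ \tau\le C_0\kappa(m)^2\log m\}$$

is integrable. Put

$$\hat Z=Z\mathbf 1_{\{\mathsf N\le n\}}-\mathbf E[Z;\mathsf N\le n],\qquad\hat\tau=\tau\mathbf 1_{\{\mathsf N\le n\}},\qquad\Sigma_n=\mathbf E[\hat Z\hat Z^\top]/\mathbf E\hat\tau.$$

The functions $\kappa(x)/x$ and $\kappa(x)^2(\log x)/x$ eventually decrease. Hence

$$\mathbf E[|Z|;\mathsf N>n]\le\frac{C\kappa(n)}n,\qquad|\Sigma_n-I|\le C\,\mathbf E[|Z|^2+\tau;\mathsf N>n]\le\frac{C\kappa(n)^2\log n}n.\tag{20}$$

Let $A$ be a large constant, and put

$$\rho=A\kappa(n)/\log n\ge cA,\qquad\xi=(x,t)=(\hat Z/\rho,\hat\tau/\rho^2).$$

Fix $\gamma'\in(2\gamma,1)$. By admissibility, with $C$ independent of $A$,

$$|x|\le\frac CA\log\mathsf N,\qquad t\le\frac C{A^2}\log^3\mathsf N,\qquad\rho^2(|x|^2+t)\le C\mathsf N^{\gamma'}.\tag{21}$$

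In Steps 1–3, limits are taken as $\min\{A,n\}\to\infty$.

Call a step *long* if $t>4+|x|$, and *short* otherwise. A long step has $\log^3\mathsf N\ge cA^2$. So for every fixed $K$, (21) gives, once $A$ is large,

$$\rho^2\,\mathbf E\big[t\,e^{K(|x|+t^{1/3})};\text{long}\big]\le C\,\mathbf E[\mathsf N;\log^3\mathsf N\ge cA^2]\to0.\tag{22}$$

From (20)–(22), and from $|\xi|\le4+2|x|$ for short steps,

$$\rho^2\mathbf E[\xi\mid\text{short}]\to(0,\mu),\qquad\rho^2\operatorname{Cov}(\xi\mid\text{short})\to\operatorname{diag}(\mu I,0),\qquad\rho^2\mathbf E[|\xi|^2e^{|\xi|}\mid\text{short}]\le C.\tag{23}$$

*Step 2: blocks.* Let $m_0=\frac12+\varepsilon$, where $\varepsilon>0$ is small and will depend only on $d$. Group the steps into blocks as follows. Before reading each step, close the current block with probability $q=\mu/(m_0\rho^2)$, and in that case put $\Lambda=0$. Otherwise read the step. If it is short, add it to the block and continue. If it is long, call it $\Lambda$ and close the block with it.

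The blocks are iid. The total of a block is $\zeta+\Lambda$, where the sum $\zeta$ of its short steps is independent of $\Lambda$. The number $\nu$ of short steps is geometric with mean asymptotic to $1/q$. Away from $0$, the law of $\Lambda$ is at most $C\rho^2\Pr(\xi\in\cdot\,;\text{long})$. By (23) and the moment formulas for random sums,

$$\mathbf E\zeta=:(\beta_0,m)\to(0,m_0),\qquad\operatorname{Cov}\zeta=:\begin{pmatrix}V&u\\u^\top&v\end{pmatrix}\to\begin{pmatrix}m_0I&0\\0&m_0^2\end{pmatrix}.\tag{24}$$

Also by (23), $\mathbf E[e^{\theta\cdot\xi}\mid\text{short}]\le e^{C/\rho^2}$ for $|\theta|\le1$. By the exponential maximal inequality, the first $s\rho^2$ partial sums of short steps stay below $Cs$ with probability at least $1-Ce^{-s}$. Moreover, $\Pr(\nu>s\rho^2)\le Ce^{-cs}$. Thus the largest partial sum of short steps in a block has an exponential tail, uniformly in $A$ and $n$. In particular, so does $\zeta$.

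*Step 3: replacing the short steps.* Given $\Lambda$, we define $\zeta'=(Z',U)$ with the mean and covariance in (24). Put $\Gamma_2=V-uu^\top/v$, which tends to $m_0I$.

Suppose first that $\Lambda=(x,t)\ne0$. Choose $U$ with mean $m$ and variance $v$ such that $t+U$ is an integer and $|U-m|\le2$. This is possible because eventually $1/4<v<1$. Indeed, the law with mean $t+m$ on $\{\lfloor t+m\rfloor,\lfloor t+m\rfloor+1\}$ has variance at most $1/4$, the one on $\{\lfloor t+m\rfloor-1,\lfloor t+m\rfloor+2\}$ has variance at least $2$, and we mix the two. Given $U$, let

$$Z'\sim N\big(\beta_0+u(U-m)/v,\ \Gamma_2\big).$$

Suppose next that $\Lambda=0$. Let $U\in\{0,1,2\}$, where $p_i=\Pr(U=i)$ satisfy

$$p_2=\tfrac12(v+m^2-m)\to m_0\varepsilon,\qquad p_1=m-2p_2\to m_0(1-2\varepsilon).$$

Let $Z'=0$ if $U=0$, and $Z'\sim N(\beta_i,\Gamma_i)$ if $U=i\in\{1,2\}$. The remaining parameters are determined by

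$$p_1\beta_1+p_2\beta_2=\beta_0,\qquad p_1\beta_1+2p_2\beta_2=u+m\beta_0,\qquad\sum_{i=1}^2p_i(\Gamma_i+\beta_i\beta_i^\top)=V+\beta_0\beta_0^\top.$$

Then $\beta_1,\beta_2\to0$ and $\Gamma_1\to\frac{1-m_0\varepsilon}{1-2\varepsilon}I$.

Consider the walk with iid steps $\zeta'+\Lambda$. Delete its zero steps, and multiply its space coordinate by $\Gamma_1^{-1/2}$. For small $\varepsilon$, the result has the form (12), with $\Gamma=\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}$ close to $I/2$.

A step with $\Lambda=(x,t)\ne0$ has $2+|x|\le k\le t+3$ and $|z|\le C(1+|x|)$. Hence $k^{1/3}+|z|^2/k\le C(1+|x|+t^{1/3})$. By (22), the left side of (13) is at most $C(d)\varepsilon+o(1)$. We fix $\varepsilon$, and then $A$, so that (13) and the preceding requirements hold for all large $n$.

The vectors $\zeta'+\Lambda$ and $\zeta+\Lambda$ have the same first two moments. By Wald's identities, their space coordinate is centered and has covariance $\Sigma_n$ times the mean duration.

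*Step 4: the coupling.* By (21) and the truncation, every long step has $|x|+t^{1/3}\le C\log n$. Proposition 2 therefore gives a Wiener process of covariance $\Sigma_n$ that, w.h.p., tracks $2n$ steps $\zeta'+\Lambda$ within $C\log n$. A zero step is covered by the next nonzero one.

Given all the $\Lambda$'s, Lemma 1 couples the first $2n$ partial sums of the $\zeta$'s and the $\zeta'$'s within $C\log n$, w.h.p. By Lemma 3, the same Wiener process tracks $2n$ block totals within $C\log n$. W.h.p. these blocks contain at least $n$ steps, and all partial sums of short steps inside them are at most $C\log n$. So the Wiener process tracks $n$ steps $\xi$ within $C\log n$.

Undoing the scaling gives a standard Wiener process $W$ such that $\Sigma_n^{1/2}W$ tracks $n$ steps $(\hat Z,\hat\tau)$ within $C\rho\log n\le C\kappa(n)$.

It remains to remove the truncation. W.h.p. none of the first $n$ steps is truncated. By (20), the centering then changes the sums by at most $C\kappa(n)$. Since $\operatorname{Var}\hat\tau\le C\kappa(n)^2\log n$, Chebyshev's inequality gives $T_n\le2\mu n$ w.h.p. Finally, by (20), w.h.p.

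$$\sup_{t\le2\mu n}|(\Sigma_n^{1/2}-I)W(t)|\le\frac{C\kappa(n)^2\log^{3/2}n}{\sqrt n}\le C\kappa(n).\qquad∎$$

### B.4 From one-dependent tours to independent steps

**Proposition 4.** *Suppose that $X_1\sim Q$, that (M) and (T) hold, and that $\Sigma=I$. For each large $n$, the sequence $\{\omega_k\}$ can be coupled with a standard Wiener process so that, w.h.p.,*

$$\max_{t\le n}|S_t-W(t)|\le C\kappa(n).$$

The proof conditions on boundary variables, as in Berkes, Liu and Wu (2014), in order to create exact regenerations.

*Proof.* By (R), $(Z_k,\tau_k)=g(\omega_k,\omega_{k+1})$ for some function $g$. Choose $K$ so that

$$B=\{e:\mathbf E|g(e,\omega_1)|+\mathbf E|g(\omega_1,e)|\le K\}$$

has positive probability. Let $\varepsilon=1/(10\sqrt{d+3})$. Divide the tours into consecutive groups whose sizes are independently $N$ or $\lceil(1+\varepsilon)N\rceil$, each with probability $1/2$. Let $\zeta_i$ be the sum of $(Z_k,\tau_k)$ over group $i$, and let $e_{i-1}$ be the first $\omega$ of this group. The $e_i$ are iid. Given them, the $\zeta_i$ are independent, with laws of the form $\mathsf L(e_{i-1},e_i)$.

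For the moment, measure space in units of $\sqrt{N\mu}$ and time in units of $N\mu$. For $e,e'\in B$, the first and last tours of a group are uniformly negligible as $N\to\infty$. The other tours do not depend on $(e,e')$. By the limit theorems for one-dependent sequences, $\mathsf L(e,e')$ converges weakly, uniformly on $B^2$, to the law of $(\sqrt\sigma G,\sigma)$. Here $G\sim N(0,I)$, and $\sigma$ is independent and uniform on $\{1,1+\varepsilon\}$.

Let $\mathcal C=\{(x,t):|x|<1,\ |t-1|<2\varepsilon\}$. The mass of $\mathcal C$, and the mean and covariance conditional on $\mathcal C$, converge uniformly on $B^2$. The limiting mass is positive and the limiting covariance is nonsingular.

Any mean $a$ and nonsingular covariance $V$ in $\mathbb R^{d+1}$ are those of the uniform law on the ellipsoid $\{a+\sqrt{d+3}\,V^{1/2}y:|y|\le1\}$. For $e,e'\in B$, define $\mathsf L'(e,e')$ by spreading the part of $\mathsf L(e,e')$ on $\mathcal C$ uniformly over the ellipsoid with the same mean and covariance. For other pairs, put $\mathsf L'=\mathsf L$.

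Fix $N$ so large that the masses and covariances are bounded below, and all these ellipsoids lie in $\{t>0\}$ and contain a common ball. If $\mathsf U$ is the uniform law on that ball, then for some $\delta_1>0$

$$\mathsf L'(e,e')\ge\delta_1\mathbf 1_B(e)\mathbf 1_B(e')\,\mathsf U.\tag{25}$$

Return to the original units, and let $\zeta_i'$ be the sequence generated by $\mathsf L'$. Condition on the $e_i$, on which groups are replaced, and on the values of the other groups. Lemma 1 then gives a coupling in which $|\zeta_i-\zeta_i'|\le C$ and, w.h.p.,

$$\max_{k\le n^2}\Big|\sum_{i\le k}(\zeta_i-\zeta'_i)\Big|\le C\log n.\tag{26}$$

Split $\mathsf L'$ according to (25), and call $i$ a *cut* if $\zeta_i'$ is drawn from the component $\mathsf U$. At a cut, $e_i$ has the law of $\omega_1$ conditioned on $B$, independently of $\zeta'_1,\dots,\zeta_i'$ and the earlier cuts. Let $\zeta_0^*$ be the sum of the $\zeta'$ up to the first cut. Let $\zeta_i^*=(Z_i^*,\tau_i^*)$ be their sum after cut $i$ and up to cut $i+1$. Then $\zeta_1^*,\zeta_2^*,\dots$ are iid, with a law that does not depend on $n$.

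The cut indicators are stationary and one-dependent, with positive mean. Hence $\mathbf E|\zeta_0^*|<\infty$. Also, w.h.p., the first $n+1$ cuts occur among the first $Cn$ groups, with all waiting times at most $C\log n$. By Lemma 2, w.h.p.

$$\max_{i\le n}|Z_i^*|\le C\kappa(n),\qquad\max_{i\le n}\tau_i^*\le C\kappa(n)^2\log n.$$

By (3) and the Borel–Cantelli lemmas, $|Z_1^*|$ and $\tau_1^*$ satisfy (M) and (T). By (26), the sums of the $\zeta_i'$ obey the same law of large numbers as those of the $\zeta_i$, and their space coordinates obey the same central limit theorem. Comparing these limits with those for the iid cycles $\zeta_i^*$ gives $\mathbf EZ_1^*=0$ and $\operatorname{Cov}Z_1^*=(\mathbf E\tau_1^*)I$. So Proposition 3 applies to the walk with steps $\zeta_i^*$.

Let $\nu_0=0$, and for $i\ge1$ let $\nu_i$ be the number of tours up to cut $i+1$. W.h.p., for $i\le n$, the walk $(S_{T_{\nu_i}},T_{\nu_i})$ is within $C\log n+|\zeta_0^*|\le C\kappa(n)$ of the $\zeta^*$ walk. By Lemma 3, it too is tracked within $C\kappa(n)$. Each of its first $n$ steps contains at most $C\log n$ tours, so by Lemma 2 the path $S$ moves by at most $C\kappa(n)$ during the step. Since $T_{\nu_n}\ge n$, the proposition follows. ∎

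### B.5 Completion of the proof

Assume first that $X_1\sim Q$ and $\Sigma=I$. For all large $j$, take independent copies $(\{\omega_k^j\},W^j)$ of the coupling in Proposition 4 with $n=n_j$. In copy $j$, let $\iota_j$ be the first index $k$ with $T_k\ge n_j$, and keep $\omega_1^j,\dots,\omega^j_{\iota_j+1}$.

By (R), $\iota_j$ is a stopping time. So concatenating the kept variables gives an iid sequence, and hence a version of the chain. Its $j$th piece has some length $n_j+g_j$, and agrees with copy $j$ during the first $n_j$ steps.

Define $W$ by following the increments of $W^j$ for time $n_j$, then those of a fresh Wiener process for time $g_j$, and so on. Given everything up to and including copy $j$, the duration $g_j$ is known and the later ingredients are independent of it. Backward induction shows that any finite such concatenation, continued by a fresh Wiener process, is a Wiener process. So $W$ is one.

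A union bound over the last renewal before $n_j$ gives

$$\Pr(g_j>2^j)\le\mathbf E[\tau_1;\tau_1>2^{j-1}]+\Pr(\tau_1>2^{j-1}),$$

which is summable. Thus, almost surely, $W$ moves by $O(2^j)$ during the $j$th gap. The gap meets at most two tours, whose indices are $O(n_j)$ by (3). So by (M), the path $S$ also moves by $O(2^j)$ there.

By Proposition 4 and the Borel–Cantelli lemma, piece $j$ therefore contributes an error $O(2^j)$. At a time $t$ in piece $j$, the total error is $O(\sum_{i\le j}2^i)$. This is $O(\kappa(t))$, because $t\ge n_{j-1}$.

Now let $\Sigma$ be arbitrary. The component of $f$ in the range of $\Sigma$ is handled by a linear change of variables. For $u\in\ker\Sigma$, write the Hoeffding decomposition

$$u^\top Z_k=g_1(\omega_k)+g_2(\omega_{k+1})+g_{12}(\omega_k,\omega_{k+1}).$$

Then $0=\mu\,u^\top\Sigma u=\mathbf E(g_1+g_2)^2+\mathbf Eg_{12}^2$. Hence $u^\top S_{T_k}=g_1(\omega_1)-g_1(\omega_{k+1})$, which has the same law as $u^\top Z_1$. By (M) and the Borel–Cantelli lemma, $u^\top S_n=O(\kappa(n))$ almost surely. We complete $W$ by independent coordinates on $\ker\Sigma$.

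For a general initial law, precede $W$ by an independent Wiener process run for the time $T_0$. Since $T_0$ is independent of $\{\omega_k\}$, it can be taken independent of $W$, and the result is again a Wiener process. The initial segment adds only a finite random constant to the error. ∎

## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Enlarge the probability space to carry the splitting variables. Almost surely, $T_n\le2\mu n$ for large $n$. So the error in (1) up to time $T_n$ is $O(\kappa(n))$.

(a) Choose $u$ so that $B=u^\top LW$ is a standard real Wiener process. By (1) and (M), the oscillation of $B$ over the integers in $[T_{n-1},T_n]$ is almost surely $O(\kappa(n))$.

Fix an integer $K$ and put $b=\lceil4K^2\kappa(n)^2\rceil$. Then $\Pr(|B(b)|\le K\kappa(n))<1/2$. Consider the event that, starting from some integer $s\le2\mu n$, all of $\lceil5\log n\rceil$ successive increments of duration $b$ are at most $K\kappa(n)$ in absolute value. Its probability is $O(n^{1-5\log2})$, which is summable. So almost surely, for every $K$, it occurs only finitely often. It follows that $\tau_n=O(\kappa(n)^2\log n)$ almost surely. The second Borel–Cantelli lemma gives (T).

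(b) Almost surely, $\tau_n\le C\kappa(n)^2/\log n$ for large $n$. Increments of $W$ of at most this duration in $[0,2\mu n]$ are almost surely $O(\kappa(n))$. By (1), $M_n=O(\kappa(n))$. The second Borel–Cantelli lemma, applied to the independent variables $M_{2n}$, gives (M). The last assertion holds because $\kappa(n)^2/\log n\ge c\log n$. ∎

*Proof of Theorem 3.* In (a), let $\kappa_0(x)=x^{1/r}$ if $r\le2p$, and $\kappa_0(x)=x^{1/(2p)}/\sqrt{\log x}$ otherwise. The moment assumptions imply (M) and (T) for $\kappa_0$. In (b), let $\kappa_0(x)=x^{1/r}$, and in (c), let $\kappa_0(x)=(\log x)^{1/\alpha}$. In these two cases (M) holds, and (T) is equivalent to the stated condition on $\tau_1$. Theorems 1 and 2(a) now give every assertion except the improvement from $O$ to $o$ in (a) and (b).

For that improvement, take the integrable variable

$$\mathsf N=\min\{m\ge x_0:M_1\le C\kappa_0(m),\ \tau_1\le C\kappa_0(m)^2\log m\}.$$

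Choose a smooth concave function $g\ge1$, increasing to infinity, with $\mathbf E[\mathsf Ng(\mathsf N)]<\infty$. Let $\sigma$ be the inverse of $x\mapsto xg(x)$, and put $\kappa=\kappa_0\circ\sigma$. Since $\sigma(x)=o(x)$ and $\kappa_0$ is regularly varying with positive index, $\kappa=o(\kappa_0)$.

Concavity gives $1/2\le x\sigma'(x)/\sigma(x)\le1$. Hence $x\kappa'(x)/\kappa(x)$ eventually lies in a compact subinterval of $(0,1/2)$, and $\kappa$ is admissible. Finally,

$$\sum_n\Pr(\mathsf N>\sigma(n))\le\mathbf E[\mathsf Ng(\mathsf N)]<\infty.$$

So (M) and (T) hold for $\kappa$, and Theorem 1 applies. ∎
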